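# Learning Renamable Horn Sentences with Membership Queries Is as Hard as Learning CNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CNF formula is renamable Horn if complementing some of its variables makes it a Horn sentence. Horn sentences are learnable in polynomial time with membership queries. We show that renamable Horn sentences are so learnable if and only if all CNF formulas are. The equivalence is unconditional, holds for both exact and PAC learning, and allows arbitrary circuits as hypotheses. We also bound the cost of complementing only $k$ unknown variables. Assuming a pseudorandom generator with constant locality and polynomial stretch, no learning algorithm runs in time $2^{\gamma k}$ times a polynomial, for any constant $\gamma<1$. Under the same assumption, $\omega(\log n)$ complemented variables out of $n$ rule out polynomial-time learning.

**Keywords.** Horn sentences, renamable Horn sentences, membership queries, equivalence queries, representation-independent hardness

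## 1. The problem

Angluin, Frazier, and Pitt (1992) proved that Horn sentences can be identified in polynomial time with membership and equivalence queries. Their larger question was where the usefulness of membership queries ends. They observed that allowing two positive literals per clause already makes the problem as hard as learning general CNF formulas.

That extension gives up a great deal at once. Satisfiability becomes NP-complete, the models are no longer closed under intersection, and equivalence testing becomes coNP-complete. One might hope that learnability survives as long as this structure is kept.

The *renamable Horn sentences* are the natural test of this hope. They differ from Horn sentences only in the convention, for each variable, about which of its two values is called true. A suitable renaming can be found from the formula in polynomial time (Lewis, 1978), so satisfiability and equivalence remain easy, and the models still form a semilattice. For monotone DNF and monotone read-once formulas the same change is harmless, since their unate versions remain learnable (Angluin, Hellerstein, & Karpinski, 1993).

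The closest earlier result is due to Arias, Feigelson, Khardon, and Servedio (2006). They proved that renamable Horn sentences lack polynomial certificates, and so cannot be identified with polynomially many queries when every hypothesis must itself be renamable Horn. This leaves open algorithms with other hypotheses, and it leaves open PAC learning. The distinction can matter: a larger hypothesis class removes the hardness of learning $k$-term DNF for constant $k$ (Pitt & Valiant, 1988). Other work has explored the boundary in different directions. Multivalued dependency formulas are learnable (Hermo & Ozaki, 2020), whereas Horn formulas with existentially quantified variables are cryptographically hard (see ten Cate, 2026).

This paper shows that renaming alone restores the full difficulty of CNF. Each result below holds both for exact identification with membership and equivalence queries and for PAC learning with membership queries.

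1. Renamable Horn sentences are learnable in polynomial time if and only if all CNF formulas are (Theorem 1). No assumption is needed.
2. The equivalence scales down. Horn sentences with at most $\log n$ complemented variables are learnable in polynomial time if and only if CNF formulas with an unknown Horn backdoor of size $k$ are learnable in time polynomial in their size and $2^k$ (Theorem 2). Again no assumption is needed.
3. Suppose there is a pseudorandom generator with constant locality and polynomial stretch. Then Horn sentences with $k$ complemented variables cannot be learned in time $2^{\gamma k}$ times a polynomial, for any constant $\gamma<1$. Nor can they be learned in polynomial time when $k=\omega(\log n)$ (Theorem 3).

The idea that an unknown renaming leaves very many possible locations for an intersection is already behind the lower bound of Arias et al. (2006). Here it is turned into a simulation of an arbitrary CNF formula. We add to the formula all the models needed for closure under intersection, and we place the added models where the learner will not find them. An error-correcting code then lets a single complemented variable suffice for each bit that must be protected.

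Section 2 fixes the definitions. Section 3 describes the reduction, HIDE, and Section 4 proves the two equivalences. Section 5 lowers the number of complemented variables and proves the exponential bound. Section 6 gives consequences and open problems.

## 2. Preliminaries

### 2.1. Horn sentences and renamings

We write 1 for true and 0 for false, and logarithms are to base 2. A clause is a set of literals. A CNF formula with $n$ variables and $m$ clauses has *size* $n+m$. The expression $u\leftrightarrow v$ abbreviates the two clauses $(\neg u\vee v)$ and $(u\vee\neg v)$.

**Definition 1.** *A* Horn sentence *is a CNF formula with at most one positive literal in each clause. To* complement *a variable is to reverse the sign of all its occurrences. A CNF formula is* $k$-renamed Horn *if complementing at most $k$ variables makes it a Horn sentence. It is* renamable Horn *if this holds for some $k$.*

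**Definition 2.** *A set $D$ of variables is a* Horn backdoor *of a CNF formula if every clause has at most one positive literal whose variable is outside $D$.*

The terminology comes from satisfiability testing (Nishimura, Ragde, & Szeider, 2004). The set of all variables is always a Horn backdoor. The complemented variables of a $k$-renamed Horn sentence also form one.

### 2.2. The learning protocols

The learner is given the number $n$ of variables and a bound $m\ge1$ on the number of clauses of the target. We write $s=n+m$. Where a parameter $k$ is involved, the learner is given $k$, but not the set of variables that it counts. A *membership query* returns the value of the target at a chosen assignment.

An *exact learner* is a deterministic algorithm that may also make *equivalence queries*. It writes down a hypothesis and receives either "yes" or an arbitrary assignment on which the hypothesis is wrong. It must output a hypothesis equivalent to the target (Angluin, 1988).

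A *PAC learner* may be randomized. Besides making membership queries, it may draw labeled examples from an arbitrary unknown distribution. Given $\epsilon$ and $\delta$, it must output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$ under that distribution (Valiant, 1984).

Unless stated otherwise, membership queries are available and hypotheses are arbitrary Boolean circuits. Time is measured on a log-cost RAM, and each query or example costs at least one step. Polynomial bounds for PAC learners may also depend polynomially on $1/\epsilon$ and $1/\delta$.

### 2.3. Concealment

An *encoding* is an injective map $e:\{0,1\}^n\to\{0,1\}^{n'}$. For all encodings used here, one can compute $e$, recognize its image, and invert it in polynomial time.

**Definition 3.** *A random formula $G$ on $n'$ variables* conceals *a formula $F$ under $e$ with* exposure $p$ *if*

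1. *$G(e(x))=F(x)$ for every $x$ and every outcome of $G$, and*
2. *$\Pr[G(u)=1]\le p$ for every fixed $u$ outside the image of $e$.*

## 3. The reduction HIDE

Suppose that $A$ learns renamable Horn sentences. We want to use $A$ to learn an unknown CNF formula $F$, so we must be able to answer the queries of $A$ without knowing $F$.

### 3.1. Two attempts that fail

The usual dual-rail translation replaces each variable $x$ by two variables $t_x$ and $f_x$, meaning "$x$ is true" and "$x$ is false." Add the clause $(\neg t_x\vee\neg f_x)$. In the clauses of $F$, replace $x$ by $\neg f_x$ and $\neg x$ by $\neg t_x$. The result is a Horn sentence that agrees with $F$ whenever exactly one rail of each pair is true.

However, the learner can also set $t_x=f_x=0$, leaving $x$ *blank*. Such a query asks whether a partial assignment already falsifies a clause of $F$, and we have no evident way to answer it. We cannot forbid the blank state by Horn clauses, because it is the intersection of the other two states.

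A second attempt is to complement the rails at random, so that the learner does not know which state is blank. But two rails have only four states, and the examples display two of them. The learner can try the other two. The blank state needs many more places to hide.

### 3.2. Description of HIDE

Let $F$ have variables $x_1,\dots,x_n$ and a Horn backdoor $D$. Fix integers $b>c\ge1$. Replace $x_i$ by a *block* of variables $u_{i,1},\dots,u_{i,b}$, and let $e$ be the encoding that repeats every bit $b$ times. This encoding does not depend on $F$ or $D$.

For each $x_i\in D$, choose a uniformly random $c$-element set $R_i\subseteq\{2,\dots,b\}$, and put $r_i=\min R_i$. For $x_i\notin D$, put $R_i=\emptyset$ and $r_i=1$. The formula $F_R$ has three kinds of clauses.

* **(C1)** For all $i$ and $j$: $u_{i,j}\leftrightarrow u_{i,r_i}$ if $j\in R_i$, and $u_{i,j}\leftrightarrow u_{i,1}$ if $j\notin R_i$. Equivalences of a variable with itself are omitted.
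* **(C2)** For each $x_i\in D$: the clause $(\neg u_{i,1}\vee u_{i,r_i})$.
* **(C3)** Each clause of $F$, with $x_i$ replaced by $u_{i,r_i}$ and $\neg x_i$ replaced by $\neg u_{i,1}$.

A block belonging to $D$ has three permitted states: all zeros, all ones, and the characteristic vector of $R_i$. The last is its blank state.

The formula $F_R$ is used only in the analysis. The simulation in Figure 1 never constructs it, and simply rejects every query outside the image of $e$.

```
HIDE(A, e, T)
 1  Run A for at most T steps, answering its requests as follows
 2     ON a membership query u
 3        IF u = e(x) for some x
 4           THEN answer member(x)
 5           ELSE answer 0
 6     ON a request for a random example
 7        draw (x, F(x)) and give A the pair (e(x), F(x))
 8     ON an equivalence query h
 9        IF equivalent(h ∘ e) returns "yes"
10           THEN return h ∘ e
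11           ELSE give A the point e(x), where x is the counterexample
12  IF A has output a hypothesis h
13     THEN return h ∘ e
14     ELSE return the constant 0
```

*Figure 1.* The reduction HIDE. The oracles *member* and *equivalent* refer to $F$.

### 3.3. An example

Let $F=(x\vee y)\wedge(\neg x\vee\neg y)$, with $D=\{x\}$, $b=3$, and $c=1$. Call the blocks $u_1u_2u_3$ and $v_1v_2v_3$, and suppose that the secret set for $x$ is $\{3\}$. Then $F_R$ is

$$(u_2\leftrightarrow u_1)\wedge(v_2\leftrightarrow v_1)\wedge(v_3\leftrightarrow v_1)\wedge(\neg u_1\vee u_3)\wedge(u_3\vee v_1)\wedge(\neg u_1\vee\neg v_1).$$

Complementing $u_3$ makes this a Horn sentence.

The two models of $F$ appear as $000\,111$ and $111\,000$. Their ordinary intersection, $000\,000$, is not a model. If we complement $u_3$, intersect, and complement $u_3$ again, we obtain the model $001\,000$. Had the secret set been $\{2\}$, this model would have been $010\,000$. No example supplied by HIDE distinguishes the two cases. In general there are $\binom{b-1}{c}$ cases for each block in $D$.

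## 4. Correctness and running time

The first lemma applies to any concealment.

**Lemma 1.** *Suppose $G$ conceals $F$ under $e$ with exposure $p$. Suppose that $A$, with fixed input parameters, learns every outcome of $G$ within $T$ steps.*

1. *If $A$ is an exact learner and $Tp<1$, then HIDE returns a hypothesis equivalent to $F$.*
2. *If $A$ is a PAC learner run with parameters $\epsilon,\delta$, then HIDE returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta-Tp$.*

*Proof:* For part 1, fix an execution of HIDE. If it ends at line 10, its output is correct. Otherwise, let $U$ be the set of queries answered at line 5. Since $|U|\le T$, the probability that $G$ accepts some member of $U$ is at most $Tp<1$. Choose an outcome $G_0$ that rejects all of $U$.

Every membership answer in the execution is correct for $G_0$. Every counterexample is also valid for $G_0$, because $h(e(x))\ne F(x)=G_0(e(x))$. Thus $A$ has taken part in a legal interaction with target $G_0$. It must have halted within $T$ steps with a hypothesis $h$ equivalent to $G_0$, and then $h\circ e$ is equivalent to $F$.

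For part 2, let $\mu$ be the distribution of examples. Draw $G$ independently of the examples and of the coins of $A$. Compare HIDE with the true run of $A$ on target $G$ and distribution $e(\mu)$, using the same coins and examples.

The set $U$ arising in HIDE is independent of $G$. So, except with probability at most $Tp$, the formula $G$ rejects all of $U$, and the two runs coincide. The true run fails with probability at most $\delta$. Finally, the error of $h$ against $G$ under $e(\mu)$ equals the error of $h\circ e$ against $F$ under $\mu$. □

**Lemma 2.** *If $F$ has at most $m$ clauses, then $F_R$ is a $c|D|$-renamed Horn sentence with $nb$ variables and at most $m+2nb$ clauses.*

*Proof:* Each block contributes at most $2b$ clauses of kinds (C1) and (C2).

Complement the $c|D|$ variables $u_{i,j}$ with $j\in R_i$. In each equivalence of (C1), both variables are complemented or neither is, so it remains a pair of Horn clauses. Each clause of (C2) becomes entirely negative. In (C3), negative literals stay negative because $1\notin R_i$, and positive literals arising from $D$ become negative. At most one positive literal remains, since $D$ is a Horn backdoor. □

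**Lemma 3.** *$F_R$ conceals $F$ under $e$ with exposure $1/\binom{b-1}{c}$.*

*Proof:* An assignment $e(x)$ satisfies (C1) and (C2), and it satisfies (C3) exactly when $x$ satisfies $F$.

An assignment outside the image of $e$ has a nonconstant block, say block $i$. If $x_i\notin D$, then (C1) is violated. If $x_i\in D$, then (C1) and (C2) can hold only if the block is the characteristic vector of $R_i$. This happens for at most one choice of $R_i$. □

**Theorem 1.** *In either protocol, renamable Horn sentences are learnable in polynomial time if and only if all CNF formulas are. The equivalence also holds when both learners must use CNF hypotheses.*

*Proof:* One direction is immediate. For the other, let $A$ learn renamable Horn sentences. Choose a positive integer $a$ such that its time is at most $s^a$ in the exact case, or $(s/(\epsilon\delta))^a$ in the PAC case.

To learn a CNF formula $F$ with parameters $n,m$, take $D$ to be the set of all variables and put

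$$c=8a+4,\qquad b=\max\{\,n+m,\ 4c^2,\ \lceil 1/(\epsilon\delta)\rceil\,\}.$$

The last entry is omitted in the exact case. Give $A$ the parameters $nb$ and $m+2nb$, and in the PAC case also $\epsilon$ and $\delta/2$.

By Lemma 2, every $F_R$ is a legal target. The size parameter is $m+3nb\le3b^2$, so $A$ takes at most $(6b^3)^a\le b^{4a}$ steps. Put $T=b^{4a}$. Since $b\ge4c^2$, we have $(b-1)/c\ge\sqrt b$, and hence

$$\binom{b-1}{c}\ \ge\ \Big(\frac{b-1}{c}\Big)^{c}\ \ge\ b^{c/2}\ =\ b^{4a+2}.$$

By Lemma 3, the exposure $p$ satisfies $Tp\le b^{-2}$. This is less than 1, and in the PAC case it is at most $\delta/2$. Lemma 1 shows that HIDE learns $F$, and its time is polynomial in $b$.

If $h$ is a CNF formula, then so is $h\circ e$, which is obtained by substituting $x_i$ for each $u_{i,j}$. □

HIDE does not need to know $D$, and the number $c$ of complemented variables per block is a constant. These two facts give a finer equivalence.

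**Theorem 2.** *In either protocol, the following are equivalent.*

1. *The $\lfloor\log n\rfloor$-renamed Horn sentences on $n$ variables are learnable in polynomial time.*
2. *CNF formulas with an unknown Horn backdoor of size at most $k$ are learnable in time polynomial in $s$ and $2^k$.*

*Proof:* Statement 2 implies statement 1 because the complemented variables form a Horn backdoor.

Conversely, let $A$ be a learner as in statement 1. Repeat the proof of Theorem 1 with two changes. In the analysis, let $D$ be a Horn backdoor of $F$ of size at most $k$. In the choice of $b$, require also that $b\ge2^{ck}$. By Lemma 2, at most $ck\le\lfloor\log(nb)\rfloor$ variables of $F_R$ need to be complemented, so $F_R$ is a legal target for $A$. The remaining estimates are unchanged. As $c$ is a constant, time polynomial in $b$ meets the bound in statement 2. □

The formulas used in Theorem 1 are especially easy to reason with. A CNF formula is *propagation complete* if, under every partial assignment, unit propagation either finds a contradiction or derives every implied literal (Bordeaux & Marques-Silva, 2012).

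**Proposition 1.** *If $D$ is the set of all variables, then $F_R$ is propagation complete.*

*Proof:* The property is unaffected by renaming, so consider the Horn form given by Lemma 2. The clauses (C1) divide the variables into groups of equivalent variables. Every other clause is negative and mentions at most one variable from each group.

Suppose unit propagation ends without a contradiction. Then each group is entirely true, entirely false, or entirely unassigned. Each negative clause either has a false variable or has unassigned variables in two different groups. We therefore obtain a model by setting all unassigned groups to 0. We also obtain a model by setting any one of them to 1 and the rest to 0. So no literal on an unassigned variable is implied. □

## 5. Improvements to the reduction

HIDE complements $c$ variables for each variable of the backdoor. When the backdoor is known to the reduction, this factor can be lowered to $1+o(1)$ for backdoors of at least logarithmic size. The improvement is what gives the base 2 in our lower bound.

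### 5.1. One complemented variable per block

With one complemented variable per block, a learner could guess a single blank state. We therefore use a code to ensure that a model with any blank has at least $c$ blanks, all of which must be guessed at once. This condition can be imposed by Horn clauses because of the following classical fact.

**Lemma 4.** *A set $Q\subseteq\{0,1\}^v$ that is closed under intersection is the set of models of a Horn sentence with at most $2^v$ clauses.*

*Proof:* Identify assignments with their sets of true variables. For each $z\notin Q$ we give a clause that excludes $z$ and holds on $Q$. If no member of $Q$ contains $z$, use $\bigvee_{y\in z}\neg y$. Otherwise, the intersection of all members containing $z$ lies in $Q$, so it contains a variable $w\notin z$. Use $w\vee\bigvee_{y\in z}\neg y$. □

**Lemma 5.** *Fix an integer $c\ge1$, and let $N$ be sufficiently large. Let $D$ be a set of $\ell\ge1$ variables out of $n\le N$, and put*

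$$g=\lfloor\log N\rfloor,\qquad \rho=c\lceil c\log(g+1)\rceil,\qquad k=\ell+\rho\lceil\ell/g\rceil .$$

*There is an encoding $e:\{0,1\}^n\to\{0,1\}^{n'}$, with $N<n'\le N^3$, that depends only on $n,D,N,c$ and can be computed and inverted in time polynomial in $N$. Every CNF formula of size at most $N$ with Horn backdoor $D$ is concealed under $e$, with exposure $N^{-c}$, by a random $k$-renamed Horn sentence with at most $2N^5$ clauses.*

*Proof:* We take $N$ large enough that $\rho\le g$.

*The encoding.* Divide $D$ into $\lceil\ell/g\rceil$ *chunks* of at most $g$ variables. Color the assignments to a chunk greedily, so that distinct assignments at Hamming distance less than $c$ get different colors. At most $(g+1)^c$ colors are needed, and the coloring takes polynomial time because there are at most $N$ assignments.

Append to each assignment $c$ copies of the binary name of its color, using $\rho$ bits in all. Call the results *codewords*. Any two distinct codewords of a chunk differ in at least $c$ positions.

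The chunks now have $k$ positions in total. The encoding $e$ computes the codeword of each chunk and repeats each of its bits in a block of $N+1$ variables. Variables outside $D$ are left as they are.

*The formula.* For each block $u_1,\dots,u_{N+1}$, independently choose $r$ uniformly from $\{2,\dots,N+1\}$. Include $u_j\leftrightarrow u_1$ for all $j\notin\{1,r\}$, and include $(\neg u_1\vee u_r)$. The permitted states are all zeros, all ones, and the unit vector at position $r$. Denote them by $0$, $1$, and $*$. The pair of *rails* $(u_1,\neg u_r)$ takes the values $(0,1)$, $(1,0)$, and $(0,0)$ in these three states.

For each chunk, let $Q$ consist of the rail assignments that describe either a codeword or a word over $\{0,1,*\}$ with at least $c$ stars. The intersection of two such words has a star wherever they differ or either has a star. Since distinct codewords differ in at least $c$ positions, $Q$ is closed under intersection. A chunk has at most $4g$ rails, so by Lemma 4 the set $Q$ is defined by at most $N^4$ clauses that are Horn in the rails. Include these clauses.

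Finally, include the clauses of the given formula $F$. For $x\in D$, replace the literal $x$ by $u_r$ and the literal $\neg x$ by $\neg u_1$, using the block that carries $x$. Call the resulting formula $G$.

*Its parameters.* Complementing $u_r$ in each of the $k$ blocks turns every rail into a variable and makes every clause Horn. Since $k\le2\ell+g\le3N$, we have

$$N<n'\le N+3N(N+1)\le N^3.$$

The number of clauses is at most $N+6N(N+1)+N\cdot N^4\le2N^5$.

*Its exposure.* An assignment $e(x)$ satisfies the block clauses and describes a codeword in every chunk. Hence $G(e(x))=F(x)$.

Now fix $u$ outside the image of $e$. If all its blocks are constant, then some chunk describes a word that has no stars and is not a codeword, so $G(u)=0$. Otherwise, fix a chunk with a nonconstant block. For $G(u)=1$, every nonconstant block of this chunk must be in state $*$, and there must be at least $c$ such blocks. Each is in state $*$ with probability at most $1/N$, independently of the others. Thus $\Pr[G(u)=1]\le N^{-c}$. □

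### 5.2. Hard formulas with small backdoors

The remainder of this section uses the following assumption.

**Assumption 1.** *There are constants $d$ and $0<\tau\le1$, and functions $\Gamma_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, with two properties. Each output bit depends on at most $d$ input bits. No family of polynomial-size circuits distinguishes the output on a uniform seed from a uniform string with non-negligible advantage.*

This is the usual assumption of a polynomial-stretch pseudorandom generator in $\mathrm{NC}^0$. Candidates go back to Goldreich (2000), and it is one of the assumptions of Jain, Lin, and Sahai (2021). Daniely and Vardi (2021) use local generators to prove hardness of learning from random examples.

The next lemma combines two known devices. One is the tree construction of Goldreich, Goldwasser, and Micali (1986). The other is the representation of a lookup in a secret string by a conjunction, as in Daniely and Shalev-Shwartz (2016) and Daniely and Vardi (2021).

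**Lemma 6.** *Suppose Assumption 1 holds, and fix a positive integer $t$. Let $q$ be the largest power of two not exceeding $\lambda^\tau$, and put $\ell=t\log q$. For all sufficiently large $\lambda$ there are tables $Y_z:\{0,1\}^\ell\to\{0,1\}$ and CNF formulas $F_z$, indexed by $z\in\{0,1\}^\lambda$, such that:*

1. *For uniform $z$, polynomial-size circuits cannot distinguish the entire table $Y_z$ from a uniform table with non-negligible advantage.*
2. *The formulas $F_z$ have the same variables, size at most $\lambda^3$, and a common Horn backdoor $D$ of size $\ell$.*
3. *Each assignment $i$ to $D$ has an extension $v(i)$ to all the variables such that $F_z(v(i))=Y_z(i)$, and $F_z$ is false on every other extension of $i$. The map $v$ is independent of $z$ and has polynomial-size circuits.*

*Proof:* *The table.* Divide the first $q\lambda$ output bits of $\Gamma_\lambda$ into maps $\Gamma^1,\dots,\Gamma^q$ from $\{0,1\}^\lambda$ to itself. Read $i$ as a sequence $(i_1,\dots,i_t)\in\{1,\dots,q\}^t$, and let $Y_z(i)$ be the first bit of

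$$\Gamma^{i_t}(\cdots\Gamma^{i_1}(z)\cdots).$$

This labels a $q$-ary tree of depth $t$, with $z$ at the root. Visit the internal nodes in breadth-first order. At each one, replace the labels of its children by independent uniform strings and recompute the labels below them. Each step replaces one application of $\Gamma_\lambda$ to a uniform string that is used nowhere else. There are at most $q^t\le\lambda^t$ steps, and at the end the table is uniform. Part 1 follows by a hybrid argument.

*A public circuit.* We may list exactly $d$ inputs for each output bit of $\Gamma_\lambda$, allowing repetitions. Put $L=d^t$. Tracing dependencies through the $t$ levels gives

$$Y_z(i)=P_i\big(z_{p_1(i)},\dots,z_{p_L(i)}\big),$$

where the positions $p_j(i)$ and the function $P_i:\{0,1\}^L\to\{0,1\}$ do not depend on $z$.

These data can be computed from $i$ by a constant number of lookups in the description of $\Gamma^1,\dots,\Gamma^q$. That description has at most $\lambda^2$ entries of $O(\log\lambda)$ bits each. So there is a circuit with input $i$, having $O(\lambda^2\log\lambda)$ binary gates, with the following output wires:

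* $a_{j,p}$, for $1\le j\le L$ and $1\le p\le\lambda$, which is 1 exactly when $p_j(i)=p$;
* $o_\sigma$, for $\sigma\in\{0,1\}^L$, whose value is $P_i(\sigma)$.

The implied constant depends on $d$ and $t$, but the exponent of $\lambda$ does not.

*The formula.* Let $D$ consist of $\ell$ variables for the bits of $i$. For every wire $w$, introduce variables $w^0,w^1$ and the clause $(\neg w^0\vee\neg w^1)$. If $w$ is the input wire for $x\in D$, include $(x\vee w^0)$ and $(\neg x\vee w^1)$. If $w$ is computed by a gate $\phi$ from wires $w_1,w_2$, include

$$w_1^\alpha\wedge w_2^\beta\ \Rightarrow\ w^{\phi(\alpha,\beta)}\qquad\text{for all }\alpha,\beta\in\{0,1\}.$$

By induction on the gates, each $i$ has exactly one extension $v(i)$ satisfying these clauses. In it, $w^\alpha$ is true exactly when $w$ has value $\alpha$.

To complete $F_z$, include for each $\sigma\in\{0,1\}^L$ the negative clause

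$$\neg\Big(o_\sigma^0\ \wedge\ \bigwedge_{j=1}^{L}\ \bigwedge_{p\,:\,z_p\ne\sigma_j}a_{j,p}^0\Big).$$

At $v(i)$, the inner conjunction for $j$ holds exactly when $z_{p_j(i)}=\sigma_j$. So one of these clauses is violated exactly when $Y_z(i)=0$. This proves part 3.

Every clause has at most one positive literal outside $D$. The size of $F_z$ is $O(\lambda^2\log\lambda)$, which is at most $\lambda^3$ for large $\lambda$. This proves part 2. □

### 5.3. The lower bound

**Theorem 3.** *Suppose Assumption 1 holds. The following statements hold for exact learning, and for PAC learning with membership queries at $\epsilon=\delta=1/10$.*

1. *For no constants $\gamma<1$ and $a$ does an algorithm learn $k$-renamed Horn sentences in time $2^{\gamma k}s^a$ for all $n,m,k$.*
2. *If $\kappa(n)/\log n\to\infty$, then the $\kappa(n)$-renamed Horn sentences on $n$ variables are not learnable in polynomial time.*

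*Proof:* An exact learner with time bound $T$ yields a PAC learner by testing each hypothesis on $O(\log T)$ fresh examples in place of an equivalence query (Angluin, 1988). This multiplies the time by a polynomial in $s$ and $\log T$. Since we may assume $k\le n$, only the constant $a$ changes. It therefore suffices to consider PAC learners.

Suppose that $A$ contradicts part 1. We may assume $\gamma\ge0$ and $a\ge1$. Choose an integer $t$ with

$$\tau t(1-\gamma)\ge18a+2.$$

Take the formulas $F_z$ of Lemma 6, and apply Lemma 5 with $N=\lambda^3$ and $c=t$. The encoding $e$ does not depend on $z$. Since $\ell\le t\log\lambda$, there are at most $t$ chunks. The concealing formulas thus have parameters

$$k=\ell+O(\log\log\lambda),\qquad s=n'+2N^5\le\lambda^{18},$$

and their exposure is $p=\lambda^{-3t}\le2^{-\ell}$.

For large $\lambda$, the time taken by $A$ on these formulas is at most

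$$T=\lceil2^{\gamma\ell}\lambda^{18a+1}\rceil .$$

Since $q>\lambda^\tau/2$, the choice of $t$ gives $2^{(1-\gamma)\ell}=\Omega(\lambda^{18a+2})$. Hence

$$Tp\le T/2^\ell=o(1).$$

We now construct a test for a table $Y:\{0,1\}^\ell\to\{0,1\}$. Let $f_Y$ be the function that equals $Y(i)$ at $v(i)$ and is 0 elsewhere. Run HIDE$(A,e,T)$ on $f_Y$, drawing each example as $v(i)$ for a uniform $i$. Each query or example requires reading at most one entry of $Y$. Let $H$ be the hypothesis returned. Choose a fresh uniform $i$, and accept if $H(v(i))=Y(i)$. Because $2^\ell\le\lambda^t$, this test can be carried out by a randomized circuit of size polynomial in $\lambda$.

If $Y=Y_z$, then $f_Y=F_z$. By Lemma 1, the hypothesis $H$ has error at most $1/10$ with probability at least $9/10-o(1)$. The test therefore accepts with probability at least $0.81-o(1)$.

If $Y$ is uniform, condition on the entire execution of HIDE. At most $T$ entries of $Y$ have been read, and every other entry is still uniform. The test therefore accepts with probability at most $1/2+T/2^\ell=1/2+o(1)$.

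Fixing the coins of the test gives a circuit with constant distinguishing advantage, contrary to Lemma 6. This proves part 1.

For part 2, apply the same argument with $\gamma=0$. The formulas it uses have $n'>\lambda^3$ variables and $k=O(\log\lambda)$. So $k\le\kappa(n')$ for large $\lambda$, and they are legal targets for the supposed learner. □

## 6. Conclusions

The polynomial-time learnability of Horn sentences depends on knowing the sign convention for the variables. Without it, the problem is as hard as learning CNF, although satisfiability and equivalence remain easy.¹

Theorem 1 transfers the difficulty of CNF to every class of CNF formulas containing the renamable Horn sentences, such as the q-Horn formulas (Boros, Crama, & Hammer, 1990). By Proposition 1, the same holds for propagation complete formulas. Two further consequences follow from published results.

* Feldman (2009) showed that, unless NP = RP, DNF formulas cannot be PAC learned in polynomial time with DNF hypotheses, even with membership queries. By duality and Theorem 1, renamable Horn sentences cannot be so learned with CNF hypotheses unless NP = RP.
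* Suppose there are one-way functions secure against polynomial-size circuits. Angluin and Kharitonov (1995) showed that CNF formulas are then predictable in polynomial time with membership queries only if they are so predictable without them. Without membership queries, Horn sentences are as hard as CNF formulas (Kearns, Li, Pitt, & Valiant, 1987). Under this assumption, therefore, renamable Horn sentences are polynomially PAC learnable *with* membership queries exactly when Horn sentences are polynomially PAC learnable *without* them.

No upper bound matching Theorem 3 is proved here. One can try every set of at most $k$ variables and run the algorithm of Angluin, Frazier, and Pitt with a time limit for each. This takes time $(n+1)^k$ times a polynomial, which settles constant $k$. Theorem 3 settles $k=\omega(\log n)$ under Assumption 1. The range between them is left open. By Theorem 2, the case $k=\lfloor\log n\rfloor$ is equivalent to learning CNF formulas in time polynomial in their size and singly exponential in the size of an unknown Horn backdoor.

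## Notes

1. A single well-chosen example would remove the difficulty. Suppose the learner is given the model that is least in the hidden Horn orientation. After complementing the variables that are true in this example, the target is equivalent to a Horn sentence with at most $m+n$ clauses. Examples supplied by HIDE never contain a blank, so they reveal nothing about the secret positions.
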